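# A finite-order maximum principle for bilevel optimal control problems with non-convex quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a state-constrained optimal control problem whose final state is the parameter of a non-convex quasi-variational inequality. The known maximum principle for this problem assumes a constraint qualification for the follower, inner semicontinuity of its solution map, and partial calmness. For a follower with real-analytic data, we replace all three by a local boundedness condition that is weaker than the second. The follower's multiplier system is then solved in the ring of polynomials modulo $s^{\kappa+1}$ instead of the real numbers. Under standard hypotheses on the control system, every critical direction carries a nondegenerate multiplier of some finite order $\kappa$. For polynomial follower data of degree $D\ge2$, with $n$ states and $d$ follower variables, order $D^{O(d(n+d))}$ suffices. For even $D$ and $d\ge2$, order $D^{(d-1)(n+d)}-1$ can be necessary. The known principle, once corrected, is the case of order zero. For linear dynamics, a convex state constraint and no abnormal multipliers, our conditions are equivalent to first-order optimality.

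**Mathematics Subject Classification.** 49K15, 90C26, 90C33, 14P10.

**Keywords.** Bilevel optimal control, quasi-variational inequalities, maximum principle, higher-order multipliers, curve selection.

## 1. Introduction

Bilevel optimal control describes hierarchical decisions in which a player steers a dynamical system. Here that player is the leader, and the follower reacts to the final state by solving a quasi-variational inequality (QVI), a model that goes back to Bensoussan and Lions [9]. The feasible sets of the QVI need not be convex, so it cannot be replaced by its first-order conditions.

Maximum principles for such problems usually rest on the value function reformulation and the partial calmness of Ye and Zhu [25]. Ye [24] treated a dynamic follower in this way. Benita, Dempe and Mehlitz [7] studied a finite-dimensional follower together with pure state constraints.

The closest work is that of El Idrissi, Lafhim, Kalmoun and Ouakrim [12], who introduced the problem studied below. Their main result [12, Theorem 5.2] assumes the Mangasarian–Fromovitz constraint qualification (MFCQ) for the follower, inner semicontinuity of its solution map, and partial calmness. Partial calmness is still assumed in the recent algorithmic study [10].

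In finite dimensions these assumptions have been weakened. Ye and Zhu [26] added the follower's first-order conditions to the value function constraint. Ke, Yao, Ye and Zhang [15] showed that the resulting calmness condition is generic for one upper-level variable. Directional conditions in the sense of Gfrerer [13] were obtained in [3, 4]. All of these still need a qualification condition.

Sequential conditions such as those of Andreani, Martínez and Svaiter [1] need no qualification, but they concern limits and are not equations at the solution; see [5] for unbounded multipliers in bilevel programming. Higher-order multipliers for degenerate constraints go back to Avakov [2] and were developed by Benko and Mehlitz [8]. Curve selection has been applied to multiplier systems in polynomial optimization, for instance in [14].

Let $I=[T_b,T_e]$ and $x_e=x(T_e)$. The problem is

$$
\begin{cases}
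\min\limits_{x,u,y}\ f(x_e,y)\\
\dot x(t)=\phi(t,x(t),u(t)),\quad u(t)\in\mathcal U & \text{a.e. } t\in I,\\
x(T_b)=x_b,\quad g(t,x(t))\le0 & \forall t\in I,\\
y\in S(x_e).
\end{cases}\tag{GBOCP}
$$

Here $x\in W^{1,1}(I,\mathbb R^n)$, $u$ is measurable, and $\mathcal U\subset\mathbb R^m$ is a nonempty Borel set. The set $S(x_e)$ consists of those $y\in K(x_e,y)$ for which

$$
\langle F(x_e,y),y-z\rangle\le0\quad\text{for all } z\in K(x_e,y):=\{z\in\mathbb R^d: G(x_e,y,z)\le0\}.
$$

The scalar functions $f,g$ and the maps $F$, $G$, with values in $\mathbb R^d$ and $\mathbb R^r$, are continuously differentiable. A feasible process $(\bar x,\bar u,\bar y)$ is a *$\mathcal W$-local solution* if it is optimal among feasible processes with $\|x-\bar x\|_{W^{1,1}}+|y-\bar y|$ small.

Our goal is a maximum principle whose follower part is a finite system of equations and sign conditions at the solution, with none of the three assumptions of [12]. We keep the usual hypotheses (H1), (H2) on the control system and use one boundedness hypothesis (H3) on the QVI. We prove the following.

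- For analytic $F$ and $G$, such a principle holds in every critical direction. Its order is at most $D^{Cd(n+d)}$ for polynomials of degree $D\ge2$ (Theorem 5.1).
- The exponent $d(n+d)$ is optimal up to a constant factor, for even $D$ and $d\ge2$ (Theorem 5.4).
- For a linear-convex leader without abnormal multipliers, the conditions characterize first-order optimality (Theorem 5.5).

Analyticity is used to make the order finite. For $C^1$ data we obtain a sequential principle (Proposition 4.2). We also recover [12, Theorem 5.2], with two necessary corrections, as the case of order zero (Proposition 5.2).

Section 2 contains the tools and a directional maximum principle for endpoint sets that need not be closed. Section 3 reformulates the problem and introduces multipliers of finite order. Section 4 constructs an exact penalty. Section 5 proves the main results and gives an example, and Section 6 concludes.

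## 2. Preliminaries

### 2.1. Basic tools

We write $|\cdot|$ for the Euclidean norm and $a^+$ for the componentwise positive part. The contingent cone $T_\Gamma$, the limiting normal cone $N_\Gamma$ and the limiting subdifferential $\partial$ are as in [21]. Every limiting subgradient of a lower semicontinuous function is a limit of proximal subgradients at nearby points, with converging function values [21, Corollary 8.47].

The elements of $\mathbb J_\kappa=\mathbb R[s]/(s^{\kappa+1})$ are called *jets*. Thus $\mathbb J_0=\mathbb R$. Analytic functions act on jets by Taylor expansion. The order $\operatorname{ord}a$ is the lowest power of $s$ occurring in $a$, with $\operatorname{ord}0=\kappa+1$. We write $a\ge0$ if $a=0$ or its lowest coefficient is positive. Two facts will be used repeatedly:

- $ab=0$ if and only if $\operatorname{ord}a+\operatorname{ord}b>\kappa$;
- the order of a sum of nonnegative jets is the least of their orders.

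**Lemma 2.1** (Curve selection). *Let $X\subset\mathbb R^M$ be defined by finitely many real-analytic equations and inequalities, and let $a\in\operatorname{cl}X$. There is an analytic arc $c$ with $c(0)=a$ and $c(s)\in X$ for small $s>0$. If the defining functions are polynomials of degree at most $D'$, the arc can be chosen so that each nonzero coordinate of $c-a$ vanishes to order at most $(C_0D')^{4M+3}$, where $C_0$ is an absolute constant.*

The first statement is due to Łojasiewicz [18]. For the second, Basu and Roy [6, Theorem 4] provide a semialgebraic path whose Zariski closure has degree at most $(C_0D')^{4M+3}$, whatever the number of polynomials. Parametrize the path by a real uniformizing parameter of its branch at $a$. The order of a nonzero coordinate is then at most an intersection multiplicity of the curve with a hyperplane, hence at most the degree.

### 2.2. A directional maximum principle with pure state constraints

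Put $\ell=n+d$ and let $\Gamma\subset\mathbb R^\ell$ be any set. Let $(P_\Gamma)$ be the problem obtained from (GBOCP) by replacing its last constraint with $(x_e,y)\in\Gamma$. Fix a feasible process $(\bar x,\bar u,\bar y)$ and put $\bar w=(\bar x_e,\bar y)$.

**(H1)** The map $\phi$ is continuous. There are $\varepsilon_0\in\,]0,1]$ and a measurable function $\gamma(t,u)\ge0$, with $\gamma(\cdot,\bar u(\cdot))$ integrable, such that for a.e. $t$ and all $u\in\mathcal U$ the map $\phi(t,\cdot,u)$ is $C^1$ and $|\nabla_x\phi|\le\gamma(t,u)$ on the ball of radius $\varepsilon_0$ around $\bar x(t)$.

**(H2)** If $g(T_b,x_b)=0$, there are $c_1,c_2>0$ and a control $\hat u$, with $\gamma(\cdot,\hat u(\cdot))$ integrable, such that the following holds for $t$ near $T_b$. The set $\phi(t,x,\mathcal U)$ is convex for $x$ near $x_b$, both $|\phi(t,x_b,\bar u(t))|$ and $|\phi(t,x_b,\hat u(t))|$ are at most $c_1$, and

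$$
\int_{T_b}^t\nabla_xg(T_b,x_b)^\top[\phi(t',x_b,\hat u(t'))-\phi(t',x_b,\bar u(t'))]\,dt'\le-c_2(t-T_b).
$$

These are the hypotheses $(\mathcal A_1)$ and $(\mathcal A_4)$ of [12], to which we have added differentiability in $x$, needed to write the adjoint equation, and integrability of $\gamma$ along $\hat u$. Condition (H2) is the integral qualification of Lopes, Fontes and de Pinho [19].

Let $A(t)=\nabla_x\phi(t,\bar x(t),\bar u(t))$ and $I_0=\{t: g(t,\bar x(t))=0\}$.

**Definition 2.2.** A *multiplier* $(\tau,R,\mu)$ consists of $\tau\ge0$, a finite measure $\mu\ge0$ on $I$, and a function

$$
R(t)=p(t)+\int_{[T_b,t[}\nabla_xg(t',\bar x(t'))\,\mu(dt'),\qquad p\in W^{1,1}(I,\mathbb R^n),
$$

where the integral is taken over all of $I$ when $t=T_e$, satisfying

- *the enhanced nontriviality condition:* $\tau+\|R\|_{L^\infty}+\mu(]T_b,T_e])>0$;
- *the adjoint equation:* $-\dot p=A^\top R$ a.e.;
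- *the Weierstrass–Pontryagin condition:* $R(t)^\top\phi(t,\bar x(t),\bar u(t))=\max_{u\in\mathcal U}R(t)^\top\phi(t,\bar x(t),u)$ a.e.;
- *the support condition:* $\operatorname{supp}\mu\subset I_0$.

If $\Phi$ is the transition matrix of $A$, the adjoint equation is equivalent to

$$
R(t)=\Phi(T_e,t)^\top R(T_e)-\int_{[t,T_e]}\Phi(t',t)^\top\nabla_xg(t',\bar x(t'))\,\mu(dt'),\qquad t<T_e.\tag{1}
$$

By Fubini's theorem, (1) gives, for every absolutely continuous $\delta$ and every $T\in[T_b,T_e[$,

$$
R(T_e)^\top\delta(T_e)-\int_{[T,T_e]}\nabla_xg^\top\delta\,d\mu=R(T)^\top\delta(T)+\int_T^{T_e}R^\top(\dot\delta-A\delta)\,dt.\tag{2}
$$

Put $\omega(t,u)=1+\gamma(t,u)+|\phi(t,\bar x(t),u)|$. Let $\mathcal V$ be the set of controls along which $\omega$ is integrable, with the metric

$$
\mathsf d(u,u')=\int_{\{u\ne u'\}}[\omega(t,u(t))+\omega(t,u'(t))]\,dt .
$$

This metric is complete. Indeed, a sequence with summable increments is eventually constant at almost every $t$, and Fatou's lemma gives convergence to the pointwise limit.

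By Gronwall's inequality, a control near $\bar u$ and an initial value near $\bar x(T)$ generate a trajectory on $[T,T_e]$ inside the tube of (H1). It depends on both in a Lipschitz way in $W^{1,1}$, uniformly in $T$. The next lemma is the classical diffuse variation; compare [17, Chapter 4].

**Lemma 2.3.** *Let $x$ be such a trajectory, with control $u$. Take finitely many $u_i\in\mathcal V$ and $\beta_i\ge0$, and let $\delta$ solve*

$$
\dot\delta=\nabla_x\phi(t,x,u)\delta+\sum_i\beta_i[\phi(t,x,u_i)-\phi(t,x,u)].
$$

*For small $\sigma>0$ there are controls $u^\sigma\in\mathcal V$ with $\mathsf d(u^\sigma,u)\le\sigma\sum_i\beta_i\mathsf d(u_i,u)$ whose trajectories, started at $x(T)+\sigma\delta(T)+o(\sigma)$, equal $x+\sigma\delta+o(\sigma)$ uniformly on $[T,T_e]$.*

*Proof.* Split $[T,T_e]$ into intervals on each of which $\sum_i\beta_i[\omega(t,u_i)+\omega(t,u)]$ has integral at most $\sigma$. In each interval, Lyapunov's convexity theorem gives disjoint sets $E_i$ carrying the fraction $\sigma\beta_i$ of the integrals of $\phi(t,x,u_i)-\phi(t,x,u)$ and of the integrand of $\mathsf d(u_i,u)$. Put $u^\sigma=u_i$ on $E_i$ and $u^\sigma=u$ elsewhere. The distance bound follows, and uniformly in $t$,

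$$
\int_T^t[\phi(\cdot,x,u^\sigma)-\phi(\cdot,x,u)]=\sigma\sum_i\beta_i\int_T^t[\phi(\cdot,x,u_i)-\phi(\cdot,x,u)]+O(\sigma^2).
$$

The new trajectory $x^\sigma$ satisfies $x^\sigma-x=O(\sigma)$. The error $\phi(t,x^\sigma,u^\sigma)-\phi(t,x,u^\sigma)-\nabla_x\phi(t,x,u)(x^\sigma-x)$ has $L^1$-norm $O(\sigma^2)$ on $\{u^\sigma\ne u\}$. Elsewhere its norm is $o(\sigma)$ by dominated convergence. Gronwall's inequality finishes the proof. ∎

For $u\in\mathcal V$, let $\delta_u$ solve $\dot\delta=A\delta+\phi(t,\bar x,u)-\phi(t,\bar x,\bar u)$ with $\delta(T_b)=0$.

**Definition 2.4.** A vector $h=(h_x,h_y)\in T_\Gamma(\bar w)$ is a *critical direction* if $\nabla f(\bar w)^\top h\le0$ and, for each $\epsilon>0$, some finite sum $\delta=\sum\beta_i\delta_{u_i}$ with $\beta_i\ge0$ satisfies $|\delta(T_e)-h_x|<\epsilon$ and $\nabla_xg(t,\bar x(t))^\top\delta(t)<\epsilon$ on $I_0$.

The direction $h=0$ is always critical. The following proof uses Ekeland's method [11] in the way familiar from [17, 23], and treats the initial time by the device of [19].

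**Proposition 2.5.** *Let $(\bar x,\bar u,\bar y)$ be a $\mathcal W$-local solution of $(P_\Gamma)$ satisfying (H1) and (H2), and let $h$ be critical. Choose $\sigma_k\downarrow0$ and $w_k^*\in\Gamma$ with $(w_k^*-\bar w)/\sigma_k\to h$. Let $\theta_k:\mathbb R^\ell\to[0,\infty]$ be lower semicontinuous, with $\theta_k(w_k^*)=0$ and $\theta_k\ge1/4$ on $O\setminus\Gamma$, where $O$ is a fixed neighborhood of $\bar w$. Then there are a multiplier $(\tau,R,\mu)$ and, along a subsequence, points $w_k$ and vectors $v_k\in\sigma_k\partial\theta_k(w_k)$ such that*

$$
\frac{w_k-\bar w}{\sigma_k}\to h,\qquad\theta_k(w_k)\to0,\qquad v_k\to-\tau\nabla f(\bar w)-(R(T_e),0).
$$

*Proof.* **Step 1: the initial arc.** Let $a>0$ be small, $T_a=T_b+a$ and $\lambda\in[0,1]$. If $g(T_b,x_b)<0$, put $x^\lambda=\bar x$ on $[T_b,T_a]$. Otherwise let $x^\lambda$ solve

$$
\dot x=(1-\lambda)\phi(t,x,\bar u)+\lambda\phi(t,x,\hat u),\qquad x(T_b)=x_b .
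$$

By convexity and measurable selection, $x^\lambda$ is a trajectory of the control system. Gronwall's inequality gives $|x^\lambda(t)-x_b|\le C(t-T_b)$, $\|\partial_\lambda x^\lambda\|_{W^{1,1}}\le Ca$, and

$$
\Big|\partial_\lambda x^\lambda(t)-\int_{T_b}^t[\phi(\cdot,x_b,\hat u)-\phi(\cdot,x_b,\bar u)]\Big|\le C(t-T_b)\int_{T_b}^{T_a}[\gamma(\cdot,\bar u)+\gamma(\cdot,\hat u)].
$$

The last integral tends to zero with $a$. Hence, for small $a$ and all $(t',x')$ near $(T_b,x_b)$,

$$
\nabla_xg(t',x')^\top\partial_\lambda x^\lambda(t)\le-\tfrac12c_2(t-T_b),\qquad t\in[T_b,T_a].\tag{3}
$$

So $g(t,x^\lambda(t))$ is nonincreasing in $\lambda$. In both cases $x^\lambda$ satisfies the state constraint. Put $b(\lambda)=x^\lambda(T_a)$.

**Step 2: an approximate minimizer.** Fix a small $\epsilon>0$, and take $\delta=\sum\beta_i\delta_{u_i}$ from Definition 2.4 with tolerance $\epsilon^2$. For $a\le\epsilon$ small enough, the strict inequalities there persist when each $u_i$ is set equal to $\bar u$ on $[T_b,T_a]$. We make this change.

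Consider the triples $(\lambda,u,w)$ with $\lambda\in[0,1]$, $u=\bar u$ on $[T_b,T_a]$, and $(u,w)$ in a small closed ball around $(\bar u,\bar w)$ that does not depend on $\epsilon$. They form a complete space for the metric $a|\lambda-\lambda'|+\mathsf d(u,u')+|w-w'|$. Let $x$ be the arc $x^\lambda$ continued on $[T_a,T_e]$ with the control $u$. Write $w=(w_x,w_y)$ and define $P=(P_1^2+P_2^2+|P_3|^2)^{1/2}$, where

$$
P_1=(f(w)-f(\bar w)+\epsilon^2\sigma_k)^+,\qquad P_2=\max_{t\in[T_a,T_e]}g(t,x(t))^+,\qquad P_3=w_x-x(T_e).
$$

Let $u^{\sigma_k}$ be given by Lemma 2.3 at $(\bar x,\bar u)$ for this $\delta$. At the triple $(0,u^{\sigma_k},w_k^*)$, each of $P_1,P_2,|P_3|$ is at most $\epsilon^2\sigma_k+o(\sigma_k)$. Thus $P+\sigma_k\theta_k\le2\epsilon^2\sigma_k$ there for large $k$.

Ekeland's principle gives a triple $(\lambda,u,w)$ within distance $2\epsilon\sigma_k$ of this one. It satisfies the same bound, and it minimizes $P+\sigma_k\theta_k$ plus $\epsilon$ times the distance to itself. We take $k$ so large that $\lambda<1$, $\mathsf d(u,\bar u)<\epsilon$ and $|w-\bar w|<\epsilon$.

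Since $\theta_k(w)\le2\epsilon^2<1/4$, we have $w\in\Gamma$. Consequently $P>0$, for otherwise $x$ and $w_y$ would give a nearby feasible process of smaller cost.

**Step 3: conditions at this triple.** Put $\tau=P_1/P$ and $R(T_e)=P_3/P$. The function $P$ is $C^1$ in $w$ near the triple, so the sum rule gives $v\in\sigma_k\partial\theta_k(w)$ with

$$
|v+\tau\nabla f(w)+(R(T_e),0)|\le\epsilon.\tag{4}
$$

Next replace $\lambda$ by $\lambda+\sigma\beta_0$, with $\beta_0\ge0$, and $u$ by $u^\sigma$. Let $\delta$ now denote the variation of Lemma 2.3 at $(x,u)$ with $\delta(T_a)=\beta_0b'(\lambda)$. Letting $\sigma\downarrow0$ in the minimality property gives

$$
\max_\mu\int\nabla_xg(t,x)^\top\delta\,d\mu-R(T_e)^\top\delta(T_e)+\epsilon\Big(a\beta_0+\sum_i\beta_i\mathsf d(u_i,u)\Big)\ge0 .
$$

The maximum is over nonnegative measures of mass $P_2/P$ carried by the maximizers of $g(t,x(t))$ on $[T_a,T_e]$. These measures form a convex weak* compact set. The pairs formed by $\delta$ and the last bracket form a convex cone. By the minimax theorem [22], one measure $\mu$ works for all variations.

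Define $R$ by (1), with $(x,u)$ in place of $(\bar x,\bar u)$. Then (2) yields

$$
R(T_a)^\top b'(\lambda)\le\epsilon a,\qquad\int_{T_a}^{T_e}R^\top[\phi(t,x,u')-\phi(t,x,u)]\,dt\le\epsilon\,\mathsf d(u',u)\quad\forall u'\in\mathcal V.\tag{5}
$$

Moreover, $\tau^2+\mu(I)^2+|R(T_e)|^2=1$.

**Step 4: the limit.** Let $\epsilon\to0$ and $k\to\infty$. Along a subsequence, $\tau$ and $R(T_e)$ converge and $\mu$ converges weak*, so the normalization is preserved. We have $x\to\bar x$ in $W^{1,1}$ and $\nabla_x\phi(\cdot,x,u)\to A$ in $L^1$, so the transition matrices converge uniformly. Hence the functions $R$ converge boundedly almost everywhere to a function satisfying (1).

Each approximating measure is carried by points where $g(t,x(t))>0$, so the limit measure is supported in $I_0$. The second inequality in (5) gives the Weierstrass–Pontryagin condition in integral form for all $u'\in\mathcal V$. Its pointwise form follows by testing with a countable dense subset of $\mathcal U$ on sets where $\omega$ is bounded, and using the continuity of $\phi$. The three limits in the statement follow from Step 2 and (4).

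Suppose that enhanced nontriviality fails. By (1) and the normalization, the limit then has $\tau=0$, $R(T_e)=0$, and $\mu$ is the unit mass at $T_b$. Thus $g(T_b,x_b)=0$, and the approximating values $R(T_a)$ tend to $-\nabla_xg(T_b,x_b)$. By (3) and $|b'(\lambda)|\le Ca$, we get $\liminf R(T_a)^\top b'(\lambda)/a\ge c_2/2$. This contradicts (5). ∎

## 3. Single-level reformulation of (GBOCP)

For $w=(x_e,y)$, put

$$
\psi(w,z)=\langle F(w),y-z\rangle,\qquad\tilde G(w)=G(w,y),\qquad\Lambda(w)=\arg\min_{z\in K(w)}z^\top F(w).
$$

From now on $\Gamma$ is the graph of $S$:

$$
\Gamma=\{w:\tilde G(w)\le0,\ \psi(w,z)\le0\ \ \forall z\in K(w)\}.
$$

Then (GBOCP) is $(P_\Gamma)$. For $w\in\Gamma$ we have $\Lambda(w)=\{z\in K(w):\psi(w,z)=0\}$. Our only structural hypothesis on the QVI is the following.

**(H3)** There are $\varrho\ge1$ and a neighborhood $O$ of $\bar w$ such that, whenever $w\in O\setminus\Gamma$ and $\tilde G(w)\le0$, some $z\in K(w)$ with $|z|\le\varrho$ satisfies $\psi(w,z)>0$.

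It holds if $K$ is locally bounded. It also holds if $\Lambda$ is inner semicontinuous at $(\bar w,\bar y)$, as assumed in [12]: take $z\in\Lambda(w)$ near $\bar y$. It does not make $\Gamma$ closed, and the standard maximum principle with the cone $N_\Gamma$ can then fail.

**Example 3.1.** Let $x_e=(x_1,x_2)$, $d=1$ and $F=-x_1^2$. Describe $K$ by the inequalities $\pm z(z-1)\le0$ and $\pm x_2z\le0$. Near the origin, $\Gamma$ consists of the points with $y=0$ and either $x_2\ne0$ or $x_1=0$.

Take $\dot x=(u,0)$, $|u|\le1$, $x_b=0$, $g\equiv-1$ and $f=x_1$. The zero process is a local solution. The cone $N_\Gamma(0)$ is the $y$-axis, so the usual transversality condition gives $R\equiv(-\tau,0)$. The Weierstrass–Pontryagin condition then forces $\tau=0$, and no multiplier exists.

We therefore work with the data of the QVI. A *tuple* $\pi$ consists of $w\in\mathbb R^\ell$, points $z_1,\dots,z_J\in\mathbb R^d$ with $0\le J\le\ell+1$, and nonnegative weights $\xi,\eta_i\in\mathbb R^r$ and $\alpha_i\in\mathbb R$. Its Lagrangian is

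$$
L(\pi)=\xi^\top\tilde G(w)+\sum_{i=1}^J\big[\alpha_i\psi(w,z_i)-\eta_i^\top G(w,z_i)\big].
$$

**Definition 3.2.** A *certificate of order $\kappa$* for $v\in\mathbb R^\ell$ in the direction $h$ is a tuple with entries in $\mathbb J_\kappa$, with nonnegative weights, $w(0)=\bar w$ and $z_i(0)\in\Lambda(\bar w)$, which satisfies in $\mathbb J_\kappa$

*the quasi-variational inequality conditions*
$$
\alpha_iF(w)+\nabla_zG(w,z_i)^\top\eta_i=0,\tag{6}
$$

*the complementarity conditions*
$$
\xi_j\tilde G_j(w)=0,\qquad\eta_{ij}G_j(w,z_i)=0,\qquad\alpha_i\psi(w,z_i)=0,\tag{7}
$$

and, for some $q\in\{0,\dots,\kappa\}$, *the multiplier condition*
$$
w=\bar w+s^qh+O(s^{q+1}),\qquad\nabla_wL(\pi)=s^{\kappa-q}v+O(s^{\kappa-q+1}).\tag{8}
$$

This is a finite system of polynomial equations and sign conditions on the coefficients of the jets. It involves only the derivatives of $F$ and $G$ of order at most $\kappa+1$ at $\bar w$ and $(\bar w,\bar y)$, $(\bar w,z_i(0))$.

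If $h\ne0$, then $q\ge1$. If $h=0$, reduction modulo $s^{\kappa-q+1}$ allows us to take $q=0$, and (8) becomes $\nabla_wL(\pi)=s^\kappa v$. Order zero is the ordinary multiplier system and makes sense for $C^1$ data.

Raising the order never makes the system vacuous in a nonzero direction.

**Lemma 3.3.** *Let $F,G$ be analytic. If $v$ has a certificate of any order in the direction $h$, then $v^\top h=0$.*

*Proof.* The derivation $\vartheta=s\,d/ds$ acts on $\mathbb J_\kappa$ and does not lower orders. Hence $ab=0$ implies $a\,\vartheta b=0$. By the chain rule, (6) and (7),

$$
\nabla_wL^\top\vartheta w=\xi^\top\vartheta\tilde G+\sum_i\Big[\alpha_i\vartheta\psi-\eta_i^\top\vartheta G+(\alpha_iF+\nabla_zG^\top\eta_i)^\top\vartheta z_i\Big]=0 .
$$

By (8), the left side equals $q\,s^\kappa v^\top h$, and $q\ge1$ when $h\ne0$. ∎

## 4. Exact penalization

Without partial calmness the gap function is not an exact penalty, and without MFCQ it may fail to be lower semicontinuous. We construct a substitute adapted to one given point of $\Gamma$. For a real tuple $\pi$, let $\operatorname{res}(\pi)$ be the sum of the norms of the left sides of (6) and (7).

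**Lemma 4.1.** *Assume (H3), and let $w^*\in\Gamma$ and $\varepsilon>0$. There is a lower semicontinuous $\theta:\mathbb R^\ell\to[0,\infty]$ with $\theta(w^*)=0$ and $\theta\ge1/4$ on $O\setminus\Gamma$ which has the following property. For every $w^0$ and $v\in\partial\theta(w^0)$ there is a tuple $\pi$ such that*

$$
|w-w^0|\le\varepsilon,\qquad|\nabla_wL(\pi)-v|\le\varepsilon,\qquad\operatorname{res}(\pi)\le7\sqrt{\theta(w^0)}+\varepsilon,
$$

*and $|z_i|\le2\varrho$, $\psi(w,z_i)>0$, $|G(w,z_i)^+|\le\varepsilon$ for all $i$.*

*Proof.* **Step 1: construction.** For each integer $\nu\ge1$, the compact set $\{z:|z|\le2\varrho,\ \psi(w^*,z)\ge1/\nu\}$ misses $K(w^*)$. Choose $a_\nu\in\,]0,\varepsilon]$ with $|G(w^*,z)^+|\ge a_\nu$ on it. Where $\psi>0$, put

$$
Q_\nu(w,z)=\frac1{\nu\psi(w,z)}+\frac{|G(w,z)^+|^2}{a_\nu^2}+\frac{|z|^2}{2\varrho^2},\qquad\varphi_\nu=\big((1-Q_\nu)^+\big)^2,
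$$

and put $\varphi_\nu=0$ elsewhere. The function $\varphi_\nu$ vanishes where $\psi<1/\nu$, so it is $C^1$. It also vanishes for $|z|\ge\sqrt2\varrho$. Define

$$
\Theta_M(w)=\max_{\nu\le M,\ |z|\le2\varrho}\varphi_\nu(w,z),\qquad\theta(w)=\sup_M\big[\Theta_M(w)+M|\tilde G(w)^+|^2\big].
$$

Then $\theta$ is lower semicontinuous and is infinite outside $\{\tilde G\le0\}$. The choice of $a_\nu$ gives $\theta(w^*)=0$. If $w\in O\setminus\Gamma$ and $\tilde G(w)\le0$, the point $z$ from (H3) satisfies $\lim_\nu Q_\nu(w,z)\le1/2$. Thus $\theta(w)\ge1/4$.

**Step 2: subgradients.** It suffices to treat a proximal subgradient $v$ and to make the errors in the three displayed estimates arbitrarily small. For a suitable $C$, the point $w^0$ is the unique minimizer of $\theta(w)-v^\top w+C|w-w^0|^2$ on a closed ball around it. Let $w_M$ minimize

$$
\Theta_M(w)+M|\tilde G(w)^+|^2-v^\top w+C|w-w^0|^2
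$$

on that ball. Any cluster point $w'$ of $(w_M)$ satisfies $\tilde G(w')\le0$. Since $\Theta_M$ increases with $M$, we have $\liminf\Theta_M(w_M)\ge\theta(w')$ along the corresponding subsequence. Comparison with the value at $w^0$ now gives

$$
w_M\to w^0,\qquad\Theta_M(w_M)\to\theta(w^0),\qquad M|\tilde G(w_M)^+|^2\to0 .
$$

For large $M$, the point $w_M$ is interior. The optimality condition for a maximum of $C^1$ functions and Carathéodory's theorem give at most $\ell+1$ maximizers $(\nu_i,z_i)$ and convex weights $\lambda_i$ with

$$
v-2C(w_M-w^0)=\nabla\tilde G(w_M)^\top\xi+\sum_i\lambda_i\nabla_w\varphi_{\nu_i}(w_M,z_i),\qquad\xi=2M\tilde G(w_M)^+ .
$$

If $\Theta_M(w_M)=0$, the sum vanishes and we take $J=0$. Otherwise let $\rho=\sqrt{\Theta_M(w_M)}=1-Q_{\nu_i}(w_M,z_i)$ and put

$$
\alpha_i=\frac{2\lambda_i\rho}{\nu_i\psi(w_M,z_i)^2},\qquad\eta_i=\frac{4\lambda_i\rho}{a_{\nu_i}^2}\,G(w_M,z_i)^+ .
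$$

The right side of the optimality condition is then $\nabla_wL(\pi)$.

The inequality $Q_{\nu_i}<1$ gives the stated properties of $z_i$, as well as $\alpha_i\psi+\eta_i^\top G\le4\lambda_i\rho$, where every product is nonnegative. Stationarity of $Q_{\nu_i}$ in $z$ gives

$$
\alpha_iF+\nabla_zG^\top\eta_i=-2\lambda_i\rho\,z_i/\varrho^2,
$$

a vector of norm at most $3\lambda_i\rho$. Hence $\operatorname{res}(\pi)\le7\sqrt{\Theta_M(w_M)}+2M|\tilde G(w_M)^+|^2$. It remains to take $M$ large. ∎

We obtain a directional principle with complementarity in the sense of [1].

**Proposition 4.2.** *Let $F,G$ be $C^1$, and let $(\bar x,\bar u,\bar y)$ be a $\mathcal W$-local solution of (GBOCP) satisfying (H1)–(H3). For each critical direction $h$ there are a multiplier $(\tau,R,\mu)$, numbers $\sigma_k\downarrow0$ and tuples $\pi_k$, with the same $J$, such that*

$$
z_i^k\to\bar z_i\in\Lambda(\bar w),\qquad\frac{w^k-\bar w}{\sigma_k}\to h,\qquad\frac{\operatorname{res}(\pi_k)}{\sigma_k}\to0,\qquad\nabla_wL(\pi_k)\to v,\tag{9}
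$$

*where $v=-\tau\nabla f(\bar w)-(R(T_e),0)$.*

*Proof.* Choose $\sigma_k$ and $w_k^*$ as in Proposition 2.5, and let $\theta_k$ be given by Lemma 4.1 for $w_k^*$ and $\varepsilon=\sigma_k^2$. Proposition 2.5 yields $w_k$ and $v_k$. Take the tuple that Lemma 4.1 attaches to $v_k/\sigma_k$, and multiply its weights by $\sigma_k$. Its residual is at most $\sigma_k(7\sqrt{\theta_k(w_k)}+\sigma_k^2)=o(\sigma_k)$, and the last three limits follow.

Along a subsequence, $J$ is constant and $z_i^k\to\bar z_i$. Then $\bar z_i\in K(\bar w)$ and $\psi(\bar w,\bar z_i)\ge0$, so $\bar z_i\in\Lambda(\bar w)$. ∎

## 5. Necessary optimality conditions

**Theorem 5.1.** *Let $F$ and $G$ be real-analytic, and let $(\bar x,\bar u,\bar y)$ be a $\mathcal W$-local solution of (GBOCP) satisfying (H1)–(H3). For every critical direction $h$, and in particular for $h=0$, there is a triple $(\tau,R,\mu)$ satisfying the enhanced nontriviality condition, the adjoint equation, the Weierstrass–Pontryagin condition, the support condition, and*

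*the transversality condition:*
$$
v=-\tau\nabla f(\bar x_e,\bar y)-(R(T_e),0)\quad\text{has a certificate of finite order $\kappa$ in the direction $h$.}
$$

*If $F$ and $G$ are polynomials of degree at most $D$, where $D\ge2$, one can take*

$$
\kappa\le D^{\,Cd(n+d)},
$$

*with an absolute constant $C$. In particular, the bound does not depend on $r$, on $f$ or on the control system.*

*Proof.* Take the multiplier and the tuples of Proposition 4.2.

**Step 1: few weights suffice.** Fix the points $w,z_i$ of a tuple. Consider $\nabla_wL$, the left sides of (6), and the sum of the absolute values of the left sides of (7). Together they form a vector of $\mathbb R^{\ell+Jd+1}$ that depends linearly on the nonnegative weights. By Carathéodory's theorem for cones, the same vector is obtained with at most $\ell+Jd+1$ nonzero weights. This preserves (9). Along a subsequence the nonzero weights occupy the same positions, and we fix all others at zero.

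**Step 2: an analytic arc.** Let $\mathcal E(\pi)$ be the vector of all left sides of (6) and (7). Let $X$ be the set of $(\epsilon,\sigma,\varsigma,\pi)$, where $\pi$ is a tuple of the form fixed in Step 1, such that $\epsilon,\sigma,\varsigma>0$ and

$$
|w-\bar w-\sigma h|^2\le\epsilon^2\sigma^2,\qquad|\nabla_wL(\pi)-\varsigma v|^2\le\epsilon^2\varsigma^2,\qquad|\mathcal E(\pi)|^2\le\epsilon^2\sigma^2\varsigma^2.\tag{10}
$$

Multiply the weights of $\pi_k$ by numbers $\varsigma_k\downarrow0$ so small that they tend to zero. By (9), the closure of $X$ then contains the point with $\epsilon=\sigma=\varsigma=0$, $w=\bar w$, $z_i=\bar z_i$ and zero weights. Lemma 2.1 gives an analytic arc in $X$ starting at that point.

Let $q$ and $q'$ be the orders of $\sigma(s)$ and $\varsigma(s)$. Rescale $s$ so that $\sigma$ has leading coefficient one, and divide the weights by the leading coefficient of $\varsigma$. Since $\epsilon(s)=O(s)$, the inequalities (10) give

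$$
w=\bar w+s^qh+O(s^{q+1}),\qquad\nabla_wL=s^{q'}v+O(s^{q'+1}),\qquad\mathcal E=O(s^{q+q'+1}).
$$

The weights are nonnegative for small $s>0$, so their jets are nonnegative. Reduction modulo $s^{q+q'+1}$ is therefore a certificate of order $\kappa=q+q'$.

**Step 3: the bound.** For polynomial data, $X$ is defined by polynomials of degree at most $2D+4$. Since $J\le\ell+1$, the number of variables is

$$
M\le3+(\ell+Jd)+(\ell+Jd+1)\le7\ell d .
$$

By Lemma 2.1 we can arrange that $q,q'\le(C_0(2D+4))^{4M+3}$. As $D\ge2$, this gives $\kappa\le D^{C\ell d}$. ∎

We next locate the result of [12] in this hierarchy. Let $V(w)=\inf_{z\in K(w)}z^\top F(w)$. As in [12, Theorem 4.2], *partial calmness* means that, for some $\beta>0$, the process remains a $\mathcal W$-local solution when the cost is replaced by $f+\beta(y^\top F-V)$ and the QVI is relaxed to $\tilde G\le0$.

**Proposition 5.2.** *Let $F,G$ be $C^1$, and let $(\bar x,\bar u,\bar y)$ be a $\mathcal W$-local solution satisfying (H1), (H2) and partial calmness. Assume that $\Lambda$ is inner semicontinuous at $(\bar w,\bar y)$, and that MFCQ holds for $G(\bar w,\cdot)\le0$ at $\bar y$ and for $\tilde G\le0$ at $\bar w$. Then the conclusion of Theorem 5.1 holds for $h=0$ with $\kappa=0$, $J=1$ and $z_1=\bar y$. Explicitly, there are $\xi,\eta\ge0$ with $\xi^\top G=\eta^\top G=0$, $F+\nabla_zG^\top\eta=0$ and*

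$$
\begin{aligned}
-R(T_e)&=\tau\nabla_{x_e}f+\nabla_{x_e}G^\top(\xi-\tau\beta\eta),\\
0&=\tau\nabla_yf+\tau\beta F+\nabla_yG^\top(\xi-\tau\beta\eta)+\nabla_zG^\top\xi,
\end{aligned}\tag{11}
$$

*where all functions are evaluated at $\bar w$ or $(\bar w,\bar y)$.*

*Proof.* We follow [12]. By [20], $V$ is Lipschitz near $\bar w$. Each of its Clarke subgradients at $\bar w$ has the form $\nabla F^\top\bar y+\nabla_wG^\top\eta$, with $\eta$ as in the statement.

Append a scalar variable $y'$ to $y$. Apply Proposition 2.5 with $h=0$ to the cost $f+\beta y'$ and the set

$$
\Gamma'=\{(w,y'):\tilde G(w)\le0,\ y^\top F(w)-V(w)\le y'\},
$$

intersected with a small closed ball around $(\bar w,0)$. Take for $\theta_k$ the indicator function of this closed set. We obtain $(v,-\tau\beta)\in N_{\Gamma'}(\bar w,0)$, where $v=-\tau\nabla f-(R(T_e),0)$. The intersection rule for normal cones and MFCQ for $\tilde G$ give

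$$
v=\tau\beta\big[(0,F)-\nabla_wG^\top\eta\big]+\nabla\tilde G^\top\xi .
$$

This is (11), and it is a certificate with $\alpha_1=\tau\beta$ and $\eta_1=\tau\beta\eta$. ∎

**Remark 5.3.** The statement printed in [12] lacks the term $\nabla_zG^\top\xi$ in (11) and the MFCQ for $\tilde G$. Both are needed. Take $d=r=1$, $f=y$ and an inactive state constraint.

- For $F=1$ and $G=-z$, omitting the term gives $\tau(1+\beta)=0$.
- For $F=0$ and $G=z-y+y^2$, the follower satisfies all hypotheses of [12], but $\tilde G=y^2$ and (11) gives $\tau=0$.

In both cases $\tau=0$ and $R\equiv0$, contrary to nontriviality. Theorem 5.1 covers the second case at order one, with $\tau=1$, $R\equiv0$, $J=0$, $y=-s$ and $\xi=1/2$.

The exponent in Theorem 5.1 is the product of $d$ and $n+d$, and this cannot be avoided. The construction below uses chains of powers, a device familiar from the effective Nullstellensatz [16]. The follower runs such a chain of length $d-1$ once for each of the $n+d$ parameters.

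**Theorem 5.4.** *Let $n\ge1$, $d\ge2$, and let $D\ge2$ be even. There is a problem (GBOCP), with polynomial $F$ and $G$ of degree at most $D$, and a $\mathcal W$-local solution satisfying (H1)–(H3), at which the conclusion of Theorem 5.1 for $h=0$ requires*

$$
\kappa\ge D^{(d-1)(n+d)}-1 .
$$

*Proof.* **Step 1: the problem.** Write $w=(w_1,\dots,w_\ell)$, put $w_{\ell+1}=0$, and write $z-y=(\iota,\zeta_1,\dots,\zeta_{d-1})$. For $1\le j\le\ell$, define

$$
E_{jk}=\zeta_k-\zeta_{k-1}^D\quad(1\le k<d-1),\qquad E_{j,d-1}=\zeta_{d-1}-\zeta_{d-2}^D+w_{j+1},
$$

where $\zeta_0$ stands for $w_j$. Define $E_{0k}$ by the same formulas, with $w_j$ and $w_{j+1}$ replaced by zero. Let $G\le0$ be the system

$$
0\le\iota\le\ell,\qquad(\iota-j)(j+1-\iota)\le0\quad(0\le j<\ell),\qquad\pm E_{jk}\le(\iota-j)^2\quad(\text{all } j,k).
$$

Take $F=(0,\dots,0,-1)$, so that $\psi=\zeta_{d-1}$.

For $w$ near $0$, the set $K(w)$ has exactly one point for each $\iota=j\in\{0,\dots,\ell\}$. For $j=0$ that point is $y$. For $j\ge1$ it has $\psi=w_j^{D^{d-1}}-w_{j+1}$. Since $D$ is even, descending induction on $j$ shows that $0$ is an isolated point of $\Gamma$.

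Take $\dot x=u$, $|u|\le1$, $x_b=0$, $g\equiv-1$ and $f=-w_1$. The zero process is a local solution and satisfies (H1)–(H3). Every multiplier has $\mu=0$ and $R\equiv0$, hence $\tau>0$. We therefore need a certificate for $v=\tau e_1$, where $e_j$ denotes the $j$-th unit vector. We may assume $q=0$.

**Step 2: the equations of a certificate.** By (6), we may compute $\nabla_wL$ with $z_i-y$ held fixed instead of $z_i$. By (7), the weight of any constraint that is inactive at $s=0$ vanishes. Consequently $\xi$, and the points $z_i$ with $\iota(0)=0$, contribute nothing to $\nabla_wL$.

Consider a point $z_i$ with $\iota(0)=j\ge1$, and drop the index $i$. Let $\eta_k^\pm$ be the weights of $\pm E_{jk}\le(\iota-j)^2$. Each active constraint involving only $\iota$ equals $\iota-j$ times an invertible jet. Multiplying the $\iota$-component of (6) by $\iota-j$ and using (7) therefore gives $(\iota-j)^2\sum_k(\eta_k^++\eta_k^-)=0$. By nonnegativity, $(\iota-j)^2\eta_k^\pm=0$ for every $k$.

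Put $\eta_k=\eta_k^+-\eta_k^-$. Then (7) gives $\eta_kE_{jk}=0$ and $\alpha\zeta_{d-1}=0$. The remaining components of (6) read

$$
\eta_{d-1}=\alpha,\qquad\eta_k=D\zeta_k^{D-1}\eta_{k+1}\quad(0\le k\le d-2),\tag{12}
$$

where the case $k=0$ is the definition of $\eta_0$. Combining these relations, we find

$$
\eta_k\zeta_k=D^{d-1-k}\alpha w_{j+1}\qquad(0\le k\le d-2).\tag{13}
$$

The contribution of this point to $\nabla_wL$ is $\eta_0e_j-\alpha e_{j+1}$, with $e_{\ell+1}=0$. Let $\bar\alpha_j$ and $\bar\eta_j$ be the sums of $\alpha$ and $\eta_0$ over all points with $\iota(0)=j$. Condition (8) says that

$$
\bar\eta_1=\tau s^\kappa,\qquad\bar\eta_{j+1}=\bar\alpha_j\quad(1\le j<\ell).\tag{14}
$$

In particular $\bar\eta_1w_1=0$. Summing (13) for $k=0$ gives $\bar\eta_jw_j=D^{d-1}\bar\alpha_jw_{j+1}$, so by induction $\bar\alpha_jw_{j+1}=0$ for all $j$. By nonnegativity each $\alpha w_{j+1}$ vanishes. Hence all the products in (13) vanish.

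**Step 3: counting orders.** For a jet $c$, put $\operatorname{dp}c=\kappa+1-\operatorname{ord}c$. If $\eta_k\ne0$, then $\eta_k\zeta_k=0$ gives $\operatorname{ord}\zeta_k\ge\operatorname{dp}\eta_k$. By (12),

$$
\operatorname{dp}\eta_{k+1}=\operatorname{dp}\eta_k+(D-1)\operatorname{ord}\zeta_k\ge D\operatorname{dp}\eta_k .
$$

Thus $\operatorname{dp}\alpha\ge D^{d-1}\operatorname{dp}\eta_0$ for every point. Since the weights $\alpha$ are nonnegative, $\operatorname{dp}\bar\alpha_j\ge D^{d-1}\operatorname{dp}\bar\eta_j$. Starting from $\operatorname{dp}\bar\eta_1=1$ and using (14), we obtain $\kappa+1\ge\operatorname{dp}\bar\alpha_\ell\ge D^{(d-1)\ell}$. ∎

The next result is a converse to Theorem 5.1. Call a feasible process *first-order optimal* if $f(w)\ge f(\bar w)-o(|w-\bar w|)$ as $w=(x_e,y)$ ranges over the endpoints of all feasible processes.

**Theorem 5.5.** *Let $F,G$ be analytic, and let $(\bar x,\bar u,\bar y)$ be a feasible process satisfying (H1)–(H3).*

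*(i) If the conclusion of Theorem 5.1 holds for a critical direction $h$ with $\tau>0$, then $\nabla f(\bar w)^\top h=0$.*

*(ii) Suppose that $\phi=A(t)x+B(t,u)$, with $\gamma=|A(t)|$, and that $g(t,\cdot)$ is convex. Suppose also that the conclusion does not hold with $\tau=0$ for any critical direction. Then it holds for every critical direction if and only if the process is first-order optimal.*

*Proof.* (i) Apply (2) with $T=T_b$ to the variations $\delta$ of Definition 2.4. The Weierstrass–Pontryagin and support conditions give $R(T_e)^\top\delta(T_e)\le\epsilon\mu(I)$. Hence $R(T_e)^\top h_x\le0$. By Lemma 3.3,

$$
\tau\nabla f(\bar w)^\top h=-v^\top h-R(T_e)^\top h_x\ge0 .
$$

The reverse inequality is part of criticality.

(ii) Suppose that the process is not first-order optimal. Then there are feasible processes $(x_k,u_k,y_k)$, with endpoints $w_k\to\bar w$, such that $(w_k-\bar w)/|w_k-\bar w|\to h$ and $\nabla f(\bar w)^\top h<0$. By linearity, $u_k\in\mathcal V$ and $x_k-\bar x=\delta_{u_k}$. By convexity, $\nabla_xg^\top\delta_{u_k}\le0$ on $I_0$. So $h$ is critical, and by (i) the conclusion fails for $h$.

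Conversely, first-order optimality says that $-\nabla f(\bar w)$ is a regular normal to the set of feasible endpoints. By [21, Theorem 6.11], some $C^1$ function with gradient $\nabla f(\bar w)$ at $\bar w$ attains its minimum over that set at $\bar w$. Apply Theorem 5.1 to this cost. Critical directions and the conclusion depend on the cost only through its gradient at $\bar w$. ∎

**Example 5.6.** Let $I=[0,1]$, $n=m=d=r=1$, and

$$
\dot x=u\in[-1,1],\quad x_b=0,\quad g=x-\tfrac12,\quad f=x_e-2y,\quad F=(y-x_e)^3,\quad G=(z^2-4)(z-3)^2 .
$$

Here $K=[-2,2]\cup\{3\}$, and $S(x_e)=\{x_e\}$ for $|x_e|\le1$. The solutions are the feasible processes with $x_e=y=1/2$.

Hypotheses (H1)–(H3) hold. The map $\Lambda$ is not inner semicontinuous, since it equals $\{-2\}$ or $\{3\}$ off the diagonal. Partial calmness fails as well, since raising $y$ by $s$ lowers the cost by $2s$ and creates a gap of order $s^3$.

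Consider a certificate at any feasible endpoint $(c,c)$. By (7), $\xi=0$. If $z_i(0)\ne c$, then $y-z_i$ is invertible and (7) gives $\alpha_iF=0$. If $z_i(0)=c$, then $\eta_i=0$ and (6) gives the same. Hence

$$
\nabla_wL=3(y-x_e)^2\sum_i\alpha_i(y-z_i)\,(-1,1).
$$

The transversality condition now yields $R(1)=\tau$, so $R(t)=\tau-\mu([t,1])$ for $t<1$.

If $\tau=0$, then $\mu\ne0$ and $u=-1$ up to the last point of $\operatorname{supp}\mu$. This contradicts the support condition, so $\tau>0$. If $x_e<1/2$, then $u=1$ after the last contact time, or throughout if there is none. This gives $x_e>1/2$, a contradiction.

Thus Theorem 5.1, already with $h=0$, selects exactly the solutions. Since $v=2\tau(-1,1)\ne0$ and $\nabla_wL=O(s^2)$, orders zero and one are impossible, and in particular (11) fails. A certificate of order two is given by $w=(1/2,1/2+s)$, $J=1$, $z_1=-1/2$, $\alpha_1=2\tau/3$ and $\xi=\eta_1=0$.

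## 6. Conclusion

For an analytic follower satisfying (H3), the maximum principle for (GBOCP) needs neither MFCQ, nor inner semicontinuity, nor partial calmness, provided that the follower's multiplier system is solved in a ring of jets. The nontriviality condition involves only the leader's multipliers, and the feasible set need not be closed. For polynomial data of even degree $D$ and $d\ge2$, the worst-case order is $D^{\Theta(d(n+d))}$. We have not determined the best constant in this exponent. For non-analytic data outside the setting of Proposition 5.2, we have proved only the sequential conditions of Proposition 4.2.

## References

[1] R. Andreani, J.M. Martínez and B.F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.* **20** (2010) 3533–3554.

[2] E.R. Avakov, Extremum conditions for smooth problems with equality-type constraints. *USSR Comput. Math. Math. Phys.* **25** (1985) 24–32.

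[3] K. Bai and J.J. Ye, Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.* **47** (2022) 1169–1191.

[4] K. Bai, W. Yao, J.J. Ye and J. Zhang, Directional first order approach for a class of bilevel programs. Preprint arXiv:2602.22573 (2026).

[5] X. Bai, S. Zeng and J. Zhang, Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. Preprint arXiv:2607.17772 (2026).

[6] S. Basu and M.-F. Roy, Quantitative curve selection lemma. *Math. Z.* **300** (2022); theorem numbering as in arXiv:1803.00505.

[7] F. Benita, S. Dempe and P. Mehlitz, Bilevel optimal control problems with pure state constraints and finite-dimensional lower level. *SIAM J. Optim.* **26** (2016) 564–588.

[8] M. Benko and P. Mehlitz, On the directional asymptotic approach in optimization theory. *Math. Program.* **209** (2025).

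[9] A. Bensoussan and J.L. Lions, Nouvelle formulation de problèmes de contrôle impulsionnel et applications. *C. R. Acad. Sci. Paris Sér. A–B* **276** (1973) 1189–1192.

[10] Z. Dardour, R. El Idrissi, E.M. Kalmoun and L. Lafhim, A trust-region algorithm for bilevel optimization problems constrained by quasi-variational inequalities. Preprint arXiv:2612.09266 (2026).

[11] I. Ekeland, On the variational principle. *J. Math. Anal. Appl.* **47** (1974) 324–353.

[12] R. El Idrissi, L. Lafhim, E.M. Kalmoun and Y. Ouakrim, Optimality conditions for bilevel optimal control problems with non-convex quasi-variational inequalities. *RAIRO Oper. Res.* **58** (2024) 1789–1805.

[13] H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. *Set-Valued Var. Anal.* **21** (2013) 151–176.

[14] F. Guo, D.S. Kim, L. Jiao and T.-S. Pham, On types of KKT points in polynomial optimization. Preprint arXiv:2004.12315 (2020).

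[15] R. Ke, W. Yao, J.J. Ye and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* **32** (2022) 604–634.

[16] J. Kollár, Sharp effective Nullstellensatz. *J. Amer. Math. Soc.* **1** (1988) 963–975.

[17] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems.* Birkhäuser, Boston (1995).

[18] S. Łojasiewicz, *Ensembles semi-analytiques.* IHES notes (1965).

[19] S.O. Lopes, F.A.C.C. Fontes and M.R. de Pinho, An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints. *Syst. Control Lett.* **62** (2013) 686–692.

[20] B.S. Mordukhovich, N.M. Nam and H.M. Phan, Variational analysis of marginal functions with applications to bilevel programming. *J. Optim. Theory Appl.* **152** (2012) 557–586.

[21] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis.* Springer, Berlin (1998).

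[22] M. Sion, On general minimax theorems. *Pacific J. Math.* **8** (1958) 171–176.

[23] R.B. Vinter, *Optimal Control.* Birkhäuser, Boston (2000).

[24] J.J. Ye, Optimal strategies for bilevel dynamic problems. *SIAM J. Control Optim.* **35** (1997) 512–531.

[25] J.J. Ye and D.L. Zhu, Optimality conditions for bilevel programming problems. *Optimization* **33** (1995) 9–27.

[26] J.J. Ye and D.L. Zhu, New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM J. Optim.* **20** (2010) 1885–1905.
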